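# A Short Proof of Oracle Equivalence for Unconditional Quantile Partial Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Alejo, Galvao, Martinez-Iriarte and Montes-Rojas: their two-step estimator of the unconditional quantile partial effect differs from its oracle version by $o_p((nh)^{-1/2})$. The proof rests on two inequalities. Monotonicity of the conditional distribution function bounds all the matching errors at once, and the fundamental theorem of calculus bounds the effect of estimating the unconditional quantile. No Z-estimation theory, covering argument or exponential inequality is used. The proof covers the whole original bandwidth range and dispenses with an assumption of uniformity in the covariates. The first-step expansion and the central limit theorem also follow quickly, the latter with a bias term at one endpoint of the bandwidth range.

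## 1 Introduction

The unconditional quantile partial effect (UQPE) of Firpo, Fortin and Lemieux (2009) measures how a quantile of an outcome responds to a small shift in a covariate. Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2025), henceforth AGMM, estimate it from conditional quantile regression (QR). They match each observation to the conditional quantile that meets the unconditional one. They then run a kernel regression of the matched slopes on the outcome and evaluate it at the sample quantile. Their main result, Theorem 2, says that the preliminary estimates have no first-order effect.

The original proof has three layers. The matched quantile is treated as a Z-estimator and linearized at each covariate value. The linearization is then assumed to hold uniformly in the covariates. Finally, the sample quantile is handled through a uniform rate for the derivative of a kernel density estimator, obtained from a covering, an exponential inequality and the Borel–Cantelli lemma.

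This paper removes all three layers. First, applying the true conditional distribution function to the inequalities that define the match gives a deterministic bound on its error. The bound holds at every covariate value, even when fitted quantiles cross. Second, the change in a kernel average between the true and the sample quantile is at most the integral of its absolute derivative over an interval of length $O(n^{-1/2})$. The expectation of that integral involves only pointwise means and variances. As a result, the main theorem no longer depends on the first-step expansion.

**Related Literature.** The estimator, the statements and the comparison with an oracle are due to AGMM, whose proof is the only earlier one I know. Chernozhukov, Fernández-Val and Galichon (2010) and Chernozhukov, Fernández-Val and Melly (2013) invert the QR process by the functional delta method. The closest precedent for Lemma 1 below is Petersen and Hansen (2021), who control a grid-based conditional distribution estimator through the mesh and the quantile error. Martinez-Iriarte and Sun (2020) study a kernel density estimator at a sample quantile. Kato and Sasaki (2026) obtain the $\sqrt n$ rate for a different estimator of the UQPE, with compactly supported regressors.

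The tools used here are classical. Monotone inversion is standard for sample quantiles (Serfling, 1980). Bounding an oscillation by the integral of a derivative is the one-dimensional Sobolev inequality, used in this way by Gallagher (1967). I also use Landau's (1913) inequality and the martingale form of the empirical process (Shorack and Wellner, 1986).

Sections 2 and 3 define the parameter and the estimator. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2 Quantile Partial Effects

Let $Y$ be a scalar outcome and $X\in\mathbb R^d$ a vector of covariates with support $\mathcal X$. The first coordinate of $X$ is the variable of interest. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density of $Y$, and $f_Y$ for its marginal density. Fix $\tau\in(0,1)$ and let $q$ be the $\tau$-quantile of $Y$.

For some $\epsilon\in(0,1/2)$, the conditional quantiles are modeled as
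$$Q_Y[\eta\mid X=x]=x'\beta(\eta),\qquad \eta\in I:=[\epsilon,1-\epsilon].\tag{1}$$
Their range is $I_x:=[x'\beta(\epsilon),\,x'\beta(1-\epsilon)]$.

The matching map $\xi(x)$ is the level at which $x'\beta(\xi(x))=q$, so that $\xi(x)=F(q|x)$. The matched slope and the target parameter are
$$b(x):=\beta_1(\xi(x)),\qquad \theta:=E[b(X)\mid Y=q].$$
Building on Firpo, Fortin and Lemieux (2009), AGMM identify $\theta$ with the UQPE. That interpretation plays no role in the proofs below.

## 3 Estimator

Let $\hat q$ be the sample $\tau$-quantile and $\hat\beta(\eta)$ the QR estimator. Take a grid $\epsilon=\eta_1<\dots<\eta_m=1-\epsilon$ with largest spacing $\Delta$. The estimated match is
$$
\hat\xi(x)=\begin{cases}
\eta_1&\text{if } \hat q<x'\hat\beta(\eta_1),\\
\eta_j&\text{if } x'\hat\beta(\eta_j)\le\hat q<x'\hat\beta(\eta_{j+1}),\quad 1\le j<m,\\
\eta_m&\text{if } x'\hat\beta(\eta_m)\le\hat q.
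\end{cases}\tag{2}
$$
At least one case always applies. If fitted quantiles cross and several apply, any measurable choice is allowed.

With $K_h(u)=K(u/h)/h$, the estimator and its oracle version are
$$
\hat\theta=\frac{\sum_{i=1}^n K_h(y_i-\hat q)\,\hat\beta_1(\hat\xi(x_i))}{\sum_{i=1}^n K_h(y_i-\hat q)},
\qquad
\tilde\theta=\frac{\sum_{i=1}^n K_h(y_i-q)\,b(x_i)}{\sum_{i=1}^n K_h(y_i-q)}.
$$

## 4 Asymptotic Theory

Assumptions and theorems are numbered as in the arXiv version of AGMM, with some unused clauses omitted. Throughout, $D:=\hat\beta-\beta$, dots denote derivatives in $\eta$, and $C$ is a constant that may change between appearances.

### 4.1 Quantile Regression and Matched Quantiles

**Assumption 1.** The observations $(y_i,x_i)$ are iid, and:

1. Model (1) holds and $E|X|<\infty$.
2. For each $x\in\mathcal X$, $f(\cdot|x)$ is bounded away from zero on $I_x$.
3. The matrix $J(\eta)=E[f(X'\beta(\eta)|X)XX']$ is nonsingular and has a bounded derivative. Uniformly on $I$,
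$$D(\eta)=J(\eta)^{-1}\frac1n\sum_{i=1}^n\big(\eta-1\{y_i\le x_i'\beta(\eta)\}\big)x_i+o_p(n^{-1/2}).$$
4. $f_Y(q)>0$ and $\hat q-q=f_Y(q)^{-1}n^{-1}\sum_{i}(\tau-1\{y_i\le q\})+o_p(n^{-1/2})$.
5. $\Delta=o(n^{-1/2})$.

Three conventions are implicit in AGMM, and I treat them as part of Assumption 1.

- The match exists in $I$, that is, $q\in I_x$ for all $x\in\mathcal X$. Otherwise model (1) does not define $b$, and $\hat\xi(x)\in I$ cannot be consistent.
- The map $\beta$ is differentiable, with $x'\dot\beta(\eta)=1/f(x'\beta(\eta)|x)$. AGMM record this after their Assumption 1.
- The summands in part 3 have finite variance, that is, $E|X|^2<\infty$. This is necessary for the $\sqrt n$ rate that AGMM draw from part 3. It is automatic if the bound in part 2 is uniform in $x$, because $J$ is finite.

Parts 3 and 4 have the usual consequences, which AGMM also use:
$$\sup_I|D|+|\hat q-q|=O_p(n^{-1/2}),\tag{3}$$
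$$D(\tilde\eta)-D(\eta)=o_p(n^{-1/2})\quad\text{whenever }\tilde\eta\overset{p}{\to}\eta\text{ in } I,\ \eta\text{ fixed}.\tag{4}$$
Appendix A.6 verifies them for completeness.

The following deterministic bound is all that the main theorem needs to know about the match.

**Lemma 1.** *Let Assumption 1 hold and put $e(x)=|\hat q-q|+|x|\sup_I|D|$. For every sample and every $x\in\mathcal X$,*
$$F\big(q-e(x)\,\big|\,x\big)-\Delta\ \le\ \hat\xi(x)\ \le\ F\big(q+e(x)\,\big|\,x\big).$$

The same argument gives the first-step expansion.

**Theorem 1.** *Let Assumption 1 hold. Fix $x\in\mathcal X$ with $\xi=\xi(x)$ interior to $I$, and write $\hat\xi=\hat\xi(x)$. Then*
$$\hat\xi-\xi=f(q|x)\big[\hat q-q-x'D(\xi)\big]+o_p(n^{-1/2}),$$
$$\hat\beta_1(\hat\xi)-\beta_1(\xi)=D_1(\xi)+\dot\beta_1(\xi)(\hat\xi-\xi)+o_p(n^{-1/2}).$$
*Both quantities are $O_p(n^{-1/2})$ and asymptotically normal.*

Interiority is implicit in the original statement. At an endpoint of $I$ the error $\hat\xi-\xi$ has only one sign, so it has no nondegenerate normal limit. Theorem 2 does not require interiority.

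### 4.2 Nadaraya–Watson Estimator

**Assumption 2.** The kernel $K$ is symmetric and $\int K=1$. For an integer $r\ge2$, it satisfies $\int u^jK(u)\,du=0$ for $1\le j<r$, $\int|u^rK(u)|\,du<\infty$, and $u^{r+1}K(u)\to0$ as $|u|\to\infty$. The derivatives $K'$ and $K''$ are bounded, $\int K'=0$, and $\int (K')^2<\infty$.

**Assumption 3.** The bandwidth is $h=cn^{-a}$, with $c>0$ and $1/(1+2r)\le a<1/2$.

**Assumption 4.** (i) The density $f_Y$ has $r+1$ bounded continuous derivatives. (ii) For each $x\in\mathcal X$, so does the joint density $y\mapsto f_{Y,X}(y,x)$.

**Assumption 5.** The derivative $\dot\beta_1$ is bounded on $I$, and $f(y|x)\le\bar f<\infty$ for all $y$ and $x$.

This is part (ii) of Assumption 5 in AGMM, as spelled out in their proof. Their part (i), which makes the remainder in Theorem 1 uniform in $x$, is not imposed here.

**Theorem 2.** *Under Assumptions 1–5,*
$$\hat\theta=\tilde\theta+o_p\big((nh)^{-1/2}\big).$$
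*The conclusion remains true if Assumption 3 is weakened to $h\to0$ and $nh^2\to\infty$.*

One more condition gives the limit distribution.

**Assumption 6.** The function $\mu(y)=E[b(X)|Y=y]$ has $r+1$ bounded continuous derivatives, and $\sigma^2(y)=\operatorname{Var}(b(X)|Y=y)$ is continuous.

**Corollary 1.** *Let Assumptions 1–6 hold. Put $\phi=(\mu-\theta)f_Y$ and $\lambda=\lim(nh^{2r+1})^{1/2}$. Then*
$$\sqrt{nh}\,(\hat\theta-\theta)\overset d\to N\left(B,\ \frac{\sigma^2(q)}{f_Y(q)}\int K^2\right),\qquad B=\frac{\lambda\,\phi^{(r)}(q)}{r!\,f_Y(q)}\int u^rK(u)\,du .$$

**Remark 1.** If $a>1/(1+2r)$, then $B=0$ and this is the corollary of AGMM. They also state a centered limit at $a=1/(1+2r)$, but their proof uses $nh^{2r+1}\to0$, which fails there. At that endpoint $\lambda=c^{r+1/2}$, and the limit is centered exactly when $\phi^{(r)}(q)\int u^rK(u)\,du=0$. Theorem 2 holds at the endpoint without change.

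## 5 Conclusion

Oracle equivalence needs no linear expansion of the match and no uniform rate for a kernel estimator. Its proof uses the preliminary estimators only through the rate (3), and beyond that rate it uses only the first moment of $X$. It therefore applies unchanged to any other estimators of $\beta$ and $q$ that satisfy (3).

## Appendix A

### A.1 Proof of Lemma 1

Write $\hat\xi=\hat\xi(x)$. Since $F(\cdot|x)$ is continuous, $F(x'\beta(\eta)|x)=\eta$ on $I$.

In the second and third cases of (2), $x'\beta(\hat\xi)\le\hat q-x'D(\hat\xi)$. Applying $F(\cdot|x)$ gives
$$\hat\xi\ \le\ F\big(\hat q-x'D(\hat\xi)\,\big|\,x\big)\ \le\ F(q+e(x)|x).\tag{A.1}$$
In the first case the upper bound of the lemma is immediate, because $\hat\xi=\epsilon\le F(q|x)$.

For the lower bound, set $\hat\xi^+=\eta_1$ in the first case and $\hat\xi^+=\eta_{j+1}$ in the second. Then $x'\beta(\hat\xi^+)>\hat q-x'D(\hat\xi^+)$, so
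$$\hat\xi+\Delta\ \ge\ \hat\xi^+\ \ge\ F\big(\hat q-x'D(\hat\xi^+)\,\big|\,x\big)\ \ge\ F(q-e(x)|x).\tag{A.2}$$
In the third case, $\hat\xi=1-\epsilon\ge F(q|x)$. ∎

### A.2 Proof of Theorem 1

On $I_x$, the function $F(\cdot|x)$ is the inverse of $x'\beta(\cdot)$, so it is differentiable at $q$ with derivative $f(q|x)$. Lemma 1 and (3) then give $\hat\xi-\xi=O_p(n^{-1/2})$.

Since $\xi$ is interior, the second case of (2) applies with probability tending to one, and then both (A.1) and (A.2) hold. By (4), $D(\hat\xi)$ and $D(\hat\xi^+)$ each equal $D(\xi)+o_p(n^{-1/2})$. Thus $\hat\xi$ lies between two quantities that both equal
$$\xi+f(q|x)\big[\hat q-q-x'D(\xi)\big]+o_p(n^{-1/2}).$$
This is the first expansion.

For the second, write $\hat\beta_1(\hat\xi)-\beta_1(\xi)=D_1(\hat\xi)+\beta_1(\hat\xi)-\beta_1(\xi)$, and use (4) and the differentiability of $\beta_1$. Normality follows from parts 3 and 4 of Assumption 1 and the multivariate central limit theorem. ∎

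### A.3 Proof of Theorem 2

Assume only that $h\to0$ and $nh^2\to\infty$. Let $w$ denote either of the bounded functions $1$ and $b$, and define
$$S_w(t)=\frac1n\sum_{i=1}^nK_h(y_i-t)\,w(x_i),\qquad g_w(y)=E[w(X)f(y|X)].$$
The function $g_w$ is bounded, and $ES_w(t)=\int K(u)g_w(t+hu)\,du$. The two estimators are
$$\tilde\theta=\frac{S_b(q)}{S_1(q)},\qquad \hat\theta=\frac{S_b(\hat q)+R}{S_1(\hat q)},$$
where
$$R=\frac1n\sum_{i=1}^nK_h(y_i-\hat q)\big[\hat\beta_1(\hat\xi(x_i))-b(x_i)\big].$$
One calculus lemma about population quantities is needed. It is proved in A.4.

**Lemma 2.** *For all $y$, $|g_w(y)-g_w(q)|\le C|y-q|$. Moreover, $\sup_{|t-q|\le h}|ES_w'(t)|=o(h^{-1/2})$.*

*Step 1: the estimated slopes.* Lemma 1 gives $|\hat\xi(x)-\xi(x)|\le\bar f e(x)+\Delta$. Since $\beta_1$ is Lipschitz, for all $x\in\mathcal X$,
$$|\hat\beta_1(\hat\xi(x))-b(x)|\le(1+|x|)\,\delta_n,\qquad \delta_n:=C\Big(\sup_I|D|+|\hat q-q|+\Delta\Big)=O_p(n^{-1/2}).$$
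By Assumption 2, $\sup_{|s|\le1}|K(u-s)|\le C/(1+u^2)$. The event $|\hat q-q|\le h$ has probability tending to one, and on it
$$|R|\le C\delta_n\cdot\frac1n\sum_{i=1}^n\frac{h\,(1+|x_i|)}{h^2+(y_i-q)^2}.$$
Conditioning on $x_i$ shows that the last average has expectation at most $\pi\bar f\,E(1+|X|)$. Hence $R=O_p(n^{-1/2})$.

*Step 2: the estimated evaluation point.* Since $S_w'(t)=-(nh^2)^{-1}\sum_iK'((y_i-t)/h)\,w(x_i)$, we have, uniformly in $t$,
$$\operatorname{Var}S_w'(t)\le\frac{C}{nh^3}\int (K')^2=o(h^{-1}).$$
Together with Lemma 2, this gives $\sup_{|t-q|\le h}E|S_w'(t)|=o(h^{-1/2})$.

Fix $L>0$. On the event $|\hat q-q|\le Ln^{-1/2}$,
$$|S_w(\hat q)-S_w(q)|\le\int_{q-Ln^{-1/2}}^{q+Ln^{-1/2}}|S_w'(t)|\,dt .$$
For large $n$ we have $Ln^{-1/2}\le h$, so by Tonelli's theorem the integral has expectation $2Ln^{-1/2}\,o(h^{-1/2})$. By (3), the event has probability arbitrarily close to one when $L$ and $n$ are large. Markov's inequality now gives
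$$S_w(\hat q)-S_w(q)=o_p\big((nh)^{-1/2}\big).$$

*Step 3: the ratio.* We have $\operatorname{Var}S_w(q)\le C/(nh)$. Also $ES_w(q)\to g_w(q)$ by dominated convergence, since $g_w$ is bounded and continuous at $q$. Hence $S_1(q)\overset p\to f_Y(q)>0$ and $\tilde\theta=O_p(1)$. By Steps 1 and 2,
$$\hat\theta-\tilde\theta=\frac{R+[S_b(\hat q)-S_b(q)]-\tilde\theta\,[S_1(\hat q)-S_1(q)]}{S_1(\hat q)}=o_p\big((nh)^{-1/2}\big).\qquad∎$$

### A.4 Proof of Lemma 2

AGMM integrate derivatives of $f_{Y,X}$ over $x$. If $\sup_y|\partial_yf_{Y,X}(y,x)|$ is integrable in $x$, the lemma is immediate: $g_w$ is Lipschitz, and so is $ES_w$, uniformly in $h$. The argument below shows that this integrability need not be assumed.

Discard the null set of $x$ where the covariate density vanishes. By Assumption 4(ii), $f(\cdot|x)$ is then $C^1$. By bounded convergence $g_1$ is continuous, so it equals $f_Y$, which is Lipschitz.

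*The bound on $g_b$.* Each $x'\beta(\cdot)$ is the inverse of a $C^2$ function with positive derivative, so it is $C^2$ on $I$. Because $J$ is nonsingular, these $x$ span $\mathbb R^d$, and therefore $\beta\in C^2(I)$. Differentiating $F(x'\beta(\eta)|x)=\eta$ twice gives $\partial_yf=-f^3\,x'\ddot\beta(\eta)$ at $y=x'\beta(\eta)$. Hence $|\partial_yf(y|x)|\le C|x|$ for $y\in I_x$.

Let $y>q$ and put $\gamma=\beta_1(1-\epsilon)$. Then
$$g_b(y)-g_b(q)=E\Big[\big(b(X)-\gamma\big)\big(f(y|X)-f(q|X)\big)\Big]+\gamma\big(f_Y(y)-f_Y(q)\big).$$
Both factors in the expectation are bounded, and for each $x$ one of them is small:

- If $y\in I_x$, then $|f(y|x)-f(q|x)|\le C|x|(y-q)$.
- If $y\notin I_x$, then $0\le1-\epsilon-\xi(x)\le F(y|x)-F(q|x)\le\bar f(y-q)$, so $|b(x)-\gamma|\le C(y-q)$.

Since $E|X|<\infty$, the first claim follows for $y>q$. For $y<q$, argue in the same way with $\gamma=\beta_1(\epsilon)$.

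*The bound on $ES_w'$.* Let $\omega(u)=\sup_{|v|\ge|u|}|K(v)|$, which is $o(|u|^{-3})$ as $|u|\to\infty$. Taylor's formula with a step $s>0$ away from the origin gives $|K'(u)|\le2\omega(u)/s+Cs$. Minimizing over $s$ gives Landau's inequality $|K'(u)|\le C\omega(u)^{1/2}$. Thus $K'$ is integrable, and $k(u):=|u|^{3/2}|K'(u)|$ is bounded and vanishes at infinity.

For $|t-q|\le h$, the first claim and the boundedness of $g_w$ give $|g_w(t+hu)-g_w(q)|\le Ch+C\min(1,h|u|)$. Using $\int K'=0$ and substituting $v=hu$,
$$|ES_w'(t)|=\frac1h\left|\int K'(u)\big[g_w(t+hu)-g_w(q)\big]du\right|\le C+\frac{C}{\sqrt h}\int k(v/h)\,\frac{\min(1,|v|)}{|v|^{3/2}}\,dv .$$
The last integral tends to zero by dominated convergence. ∎

### A.5 Proof of Corollary 1

By Theorem 2 it suffices to treat $\tilde\theta$. With $Z_i=h^{-1/2}K((y_i-q)/h)\,(b(x_i)-\theta)$,
$$\sqrt{nh}\,(\tilde\theta-\theta)=\frac{n^{-1/2}\sum_iZ_i}{S_1(q)}.$$
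We have $\phi(q)=0$, and $\phi^{(r)}$ is bounded and continuous. Taylor's formula and dominated convergence give
$$\sqrt n\,EZ_1=\sqrt{nh}\int K(u)\,\phi(q+hu)\,du\to Bf_Y(q),$$
$$EZ_1^2=\int K(u)^2\,\big[(\sigma^2+(\mu-\theta)^2)f_Y\big](q+hu)\,du\to\sigma^2(q)f_Y(q)\int K^2 .$$
In particular $EZ_1\to0$, so $\operatorname{Var}Z_1$ has the same limit as $EZ_1^2$. Since $|Z_i|/\sqrt n\le C/\sqrt{nh}\to0$, Lindeberg's condition holds. The result follows from $S_1(q)\overset p\to f_Y(q)$ and Slutsky's lemma. ∎

### A.6 Proof of (3) and (4)

The rate for $\hat q$ is immediate from part 4 of Assumption 1. For $D$, define
$$M(\eta)=\frac1{\sqrt n}\sum_{i=1}^nx_i\left(\frac{1\{y_i>x_i'\beta(\eta)\}}{1-\eta}-1\right),\qquad\eta\in I.$$
Given $x_i$, the events $\{y_i>x_i'\beta(\eta)\}$ decrease in $\eta$ and have probability $1-\eta$. Hence $M$ is a right-continuous martingale, with $E|M(\eta)|^2=V(\eta):=E|X|^2\,\eta/(1-\eta)$. Doob's $L^2$ inequality gives, for every $n$ and all $s\le t$ in $I$,
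$$E\sup_I|M|^2\le4V(1-\epsilon),\qquad E\sup_{s\le\eta\le t}|M(\eta)-M(s)|^2\le4\big(V(t)-V(s)\big).$$
Part 3 of Assumption 1 says that $\sqrt n\,D(\eta)=(1-\eta)J(\eta)^{-1}M(\eta)+o_p(1)$ uniformly on $I$. Since $V$ and $J^{-1}$ are continuous, both claims follow. ∎

## References

Alejo, J., A. F. Galvao, J. Martinez-Iriarte, and G. Montes-Rojas (2025): "Unconditional Quantile Partial Effects via Conditional Quantile Regression," *Journal of Econometrics*; arXiv:2301.07241.

Chernozhukov, V., I. Fernández-Val, and A. Galichon (2010): "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Chernozhukov, V., I. Fernández-Val, and B. Melly (2013): "Inference on Counterfactual Distributions," *Econometrica*, 81, 2205–2268.

Firpo, S., N. M. Fortin, and T. Lemieux (2009): "Unconditional Quantile Regressions," *Econometrica*, 77, 953–973.

Gallagher, P. X. (1967): "The Large Sieve," *Mathematika*, 14, 14–20.

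Kato, R., and Y. Sasaki (2026): "Root-$n$ Asymptotically Normal Estimation of Unconditional Quantile Partial Effects," arXiv:2612.00350.

Landau, E. (1913): "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proceedings of the London Mathematical Society* (2), 13, 43–49.

Martinez-Iriarte, J., and Y. Sun (2020): "Identification and Estimation of Unconditional Policy Effects of an Endogenous Binary Treatment: An Unconditional MTE Approach," arXiv:2010.15864.

Petersen, L., and N. R. Hansen (2021): "Testing Conditional Independence via Quantile Regression Based Partial Copulas," *Journal of Machine Learning Research*, 22; arXiv:2003.13126.

Serfling, R. J. (1980): *Approximation Theorems of Mathematical Statistics*. Wiley.

Shorack, G. R., and J. A. Wellner (1986): *Empirical Processes with Applications to Statistics*. Wiley.
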